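# A Short Proof of the Uniqueness Theorem for Complex-Valued Neural Networks with Threshold Parameters

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of Nitta's uniqueness theorem: the function computed by an irreducible 3-layered complex-valued neural network determines its parameters up to a finite group. The analytic part of the proof examines one pole on one explicit line. As in the original proof, the constraint on nearly rotation-equivalent neurons is needed between the two networks being compared. If it is imposed only within each network, the statement is false, and all the exceptions are determined.

## 1. Introduction

Complex-valued neural networks process two-dimensional signals as single quantities and can be trained by a complex form of back-propagation. [1] To analyze their learning, one needs to know which parameters give the same function. For real-valued tanh networks with one hidden layer, Sussmann answered this question: an irreducible network is determined up to sign changes and permutations of its hidden neurons. [2] His theorem underlies later work on plateaus and local minima. [3]

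Nitta obtained the complex counterpart, first for zero hidden thresholds [4] and then for general thresholds (Theorem 1 of ref. 5). The latter proof adapts Sussmann's method. It uses generic inputs, exponential series, a divisibility argument and a Vandermonde determinant, and then cancels the neurons one pair at a time.

A shorter method is known for real-valued networks. Albertini, Sontag and Maillot reduce to one variable along a generic direction and then use a complex singularity of the activation function. [6] Singularities are also the main tool of Fefferman [7], of Vlačić and Bölcskei [8], and of Grohs and Trödler [9] for deep networks. Bioli et al. recently derived Sussmann's theorem from a more general linear independence result. [10] The shortest route to Nitta's theorem that I can assemble from this literature is to split each complex neuron into two real ones, prove Sussmann's independence lemma as in ref. 6, and reassemble the complex neurons.

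This paper takes from that route the standard splitting and the idea of isolating a pole, and shortens it in two places. First, no generic direction is needed: along the longest weight vector, the Cauchy–Schwarz inequality isolates a pole at once. Second, the activation function is written as a sum over four rotations. This attaches to each network a coefficient function that is unchanged by its symmetries, so there is no normalization of signs, no case distinction and no induction. Apart from the Cauchy–Schwarz inequality, the proof uses only the location of the poles of tanh and the identity theorem in one variable. No result about neural networks is assumed.

The hypothesis of the theorem requires care. Ref. 5 restricts the hidden neurons to a family without nearly rotation-equivalent pairs, and its proof applies this restriction across the two networks. Theorem 1 below is the full theorem in that setting. If the restriction is read as applying to each network separately, the numbers of hidden neurons still agree, but the networks need not be equivalent (Example 1). Theorem 2 gives the exact statement for that reading.

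Kobayashi showed that thresholds cause a further, *exceptional* kind of reducibility. [11] That phenomenon is his discovery, and I claim no priority for the identity in Example 1. I have not seen the full text of ref. 11, which may also overlap with Theorem 2.

Section 2 fixes the model and the constraint. Section 3 proves the uniqueness theorem, and Section 4 concludes. The appendix proves Theorem 2, which is not needed for Theorem 1.

## 2. The Complex-Valued Neural Network

The activation function is

$$\sigma(x+iy)=\tanh x+i\tanh y\qquad(x,y\in\boldsymbol R). \tag{1}$$

It is injective. An $m-n-1$ network $N$ consists of an output threshold $c_0\in\boldsymbol C$ and $n$ hidden neurons $(\varphi_j,c_j)$. Here $c_j\in\boldsymbol C$ is the weight to the output neuron, and

$$\varphi_j(\boldsymbol z)=\sum_{l=1}^m w_{jl}z_l+b_j$$

is the net input, with weight vector $\boldsymbol w_j\in\boldsymbol C^m$ and threshold $b_j\in\boldsymbol C$. The network computes $\sigma(\mu(\boldsymbol z))$ for $\boldsymbol z\in\boldsymbol C^m$, where

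$$\mu=c_0+\sum_{j=1}^n c_j\,\sigma(\varphi_j). \tag{2}$$

Primes mark the data of a second network $N'$ with the same $m$. Equalities between functions are meant identically in $\boldsymbol z$. Put $G=\{1,-1,i,-i\}$.

**Definition 1** *Two complex affine functions $\varphi,\psi$ are* rotation-equivalent *if $\varphi=\rho\psi$ for some $\rho\in G$. They are* nearly rotation-equivalent *if, for some $\rho\in G$, the functions $\varphi$ and $\rho\psi$ are different but have the same real part or the same imaginary part.*

(Remark) The four values of $\rho$ and the two parts give exactly the eight conditions (4)–(11) of ref. 5.

Let $N_{m,n}$ be the set of $m-n-1$ networks in which no two hidden net inputs are nearly rotation-equivalent. For two networks $N$ and $N'$, the same constraint between the networks reads:

**(C)** *No $\varphi_j$ is nearly rotation-equivalent to any $\varphi'_k$.*

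(Remark) Condition (C) appears in ref. 5 as Proposition 2, where it is treated as immediate from the definition and is used throughout the proof of the theorem. It is immediate when all hidden neurons are drawn from one family without nearly rotation-equivalent pairs. It does not follow merely from $N\in N_{m,n}$ and $N'\in N_{m,n'}$, so it is displayed here as a hypothesis.

## 3. The Uniqueness Theorem for the Complex-Valued Neural Network

The next three definitions are those of ref. 5.

**Definition 2 (I-O equivalence)** *Networks that compute the same function on $\boldsymbol C^m$ are* I-O equivalent.

**Definition 3 (irreducibility)** *A network is* irreducible *if $c_1,\dots,c_n$ are nonzero, no $\varphi_j$ is constant, and no two hidden net inputs are rotation-equivalent.*

**Definition 4 (equivalence)** *Let $W_{m,n}$ be the group, of order $4^n n!$, whose elements permute the hidden neurons and replace each $(\varphi_j,c_j)$ by $(\rho_j\varphi_j,\rho_j^{-1}c_j)$ with $\rho_j\in G$. Two networks are* equivalent *if an element of $W_{m,n}$ carries one to the other.*

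One further definition is used in the proof.

**Definition 5 (components)** *The* components *of $N$ are the $4n$ real affine functions $Re[\rho\varphi_j]$ on $\boldsymbol C^m=\boldsymbol R^{2m}$, where $\rho\in G$ and $1\le j\le n$. The* coefficient *of $Re[\rho\varphi_j]$ is $\rho^{-1}c_j$. For a real affine function $\ell$, let $A_N(\ell)$ be the sum of the coefficients of the components equal to $\ell$, or $0$ if there are none.*

Replacing $\rho$ by $-\rho$ shows that $A_N(-\ell)=-A_N(\ell)$. Since tanh is odd, eqn (1) can be written as $\sigma(u)=\frac12\sum_{\rho\in G}\rho^{-1}\tanh Re[\rho u]$. Hence

$$\mu=c_0+\frac12\sum_\ell A_N(\ell)\tanh\ell. \tag{3}$$

**Proposition 1** *Suppose that no $\varphi_j$ is constant. Then no component is constant. The $4n$ components are distinct if and only if no two hidden net inputs are rotation-equivalent or nearly rotation-equivalent.*

*Proof.* A nonconstant complex affine function maps onto $\boldsymbol C$, so its real part is nonconstant. Applied to $\rho\varphi_j$, this gives the first claim. Applied to $(\rho-\rho')\varphi_j$, it shows that the four components of one neuron are distinct. These four components are $\pm Re[\varphi_j]$ and $\pm Im[\varphi_j]$. So two neurons $j\ne k$ share a component exactly when $\varphi_j$ and some $\rho\varphi_k$ have the same real part or the same imaginary part. □

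The following lemma contains all of the analysis.

**Lemma 1** *Let $N$ and $N'$ have no constant hidden net input. They are I-O equivalent if and only if $c_0=c_0'$ and $A_N=A_{N'}$.*

*Proof.* Sufficiency follows from eqn (3). Conversely, I-O equivalence gives $\mu=\mu'$, because $\sigma$ is injective. Thus $A=A_N-A_{N'}$ satisfies

$$\sum_{\ell\in S}A(\ell)\tanh\ell=2(c_0'-c_0), \tag{4}$$

where $S$ is the finite set on which $A\neq0$. It suffices to show that $S$ is empty.

Suppose it is not. Choose $\ell_0\in S$ whose gradient $\boldsymbol g\in\boldsymbol R^{2m}$ has the greatest length. By Proposition 1, $\boldsymbol g\ne0$, so $\ell_0$ vanishes at some point $\boldsymbol p$. On the line $\boldsymbol p+t\boldsymbol g/|\boldsymbol g|^2$, $t\in\boldsymbol R$, eqn (4) becomes

$$2A(\ell_0)\tanh t+\sum_{\ell\in S\setminus\{\pm\ell_0\}}A(\ell)\tanh\bigl(\alpha_\ell t+\ell(\boldsymbol p)\bigr)=2(c_0'-c_0), \tag{5}$$

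where $\alpha_\ell=\langle\nabla\ell,\boldsymbol g\rangle/|\boldsymbol g|^2$. By the identity theorem, eqn (5) holds between meromorphic functions of $t\in\boldsymbol C$.

The poles of tanh are the odd multiples of $i\pi/2$. The first term of eqn (5) has a pole at $t=i\pi/2$, so some term of the sum must have one too. For that term, the real number $\ell(\boldsymbol p)$ is zero and the real number $\alpha_\ell$ is an odd integer. The Cauchy–Schwarz inequality and the choice of $\ell_0$ give

$$1\le|\alpha_\ell|\le|\nabla\ell|/|\boldsymbol g|\le1 .$$

Equality throughout forces $\nabla\ell=\pm\boldsymbol g$. Since $\ell$ and $\ell_0$ both vanish at $\boldsymbol p$, it follows that $\ell=\pm\ell_0$, a contradiction. □

**Theorem 1 (Uniqueness Theorem)** *Suppose that $N\in N_{m,n}$ and $N'\in N_{m,n'}$ are irreducible and I-O equivalent. Then (i) $n=n'$, and (ii) under the constraint (C), $N$ and $N'$ are equivalent.*

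*Proof.* By Proposition 1, $A_N$ is nonzero at exactly $4n$ functions, namely the components of $N$, and its values there are their coefficients. The same holds for $N'$. Lemma 1 gives $c_0=c_0'$ and $A_N=A_{N'}$. Therefore $n=n'$, and for each $j$ there are an index $k(j)$ and a rotation $\rho_j\in G$ with

$$Re[\varphi_j]=Re[\rho_j\varphi'_{k(j)}],\qquad c_j=\rho_j^{-1}c'_{k(j)}. \tag{6}$$

By (C), the first equality forces $\varphi_j=\rho_j\varphi'_{k(j)}$. No two of the $\varphi_j$ are rotation-equivalent, so $j\mapsto k(j)$ is injective and hence a permutation. This permutation and the rotations $\rho_j$ carry $N'$ to $N$. □

(Remark) The zero-threshold theorem of ref. 4 is included. If $\varphi-\rho\psi$ has zero real part or zero imaginary part, it is constant, and for zero thresholds this constant is $0$. So nearly rotation-equivalent pairs cannot occur.

The proof of the uniqueness theorem is now complete. The next example shows that no proof of (ii) can simply omit (C).

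**Example 1** Let $m=1$ and $z=x+iy$. By eqn (1),

$$\sigma(z)+\sigma(z+1+i)=\sigma(z+i)+\sigma(z+1). \tag{7}$$

Take the two sides as $\mu$ and $\mu'$. Each network has the eight distinct components $\pm x,\ \pm(x+1),\ \pm y,\ \pm(y+1)$. By Proposition 1, both are irreducible and lie in $N_{1,2}$. They are I-O equivalent. They are not equivalent, because only the first has a hidden neuron with threshold $0$.

All exceptions are of this kind. Call hidden neurons $j$ and $l$ *twins* if $(\boldsymbol w_l,c_l)=(\rho\boldsymbol w_j,\rho^{-1}c_j)$ for some $\rho\in G$. This is an equivalence relation. After rotating neurons, one may assume that twins have identical pairs $(\boldsymbol w_j,c_j)$; call such a network *aligned*. For a permutation $\tau$ preserving each twin class, let $N^\tau$ be obtained from $N$ by replacing each $b_j$ by $Re[b_j]+i\,Im[b_{\tau(j)}]$.

**Theorem 2** *Let $N\in N_{m,n}$ be irreducible and aligned, with twin classes of sizes $s_1,\dots,s_r$. The irreducible networks in $\bigcup_{n'}N_{m,n'}$ that are I-O equivalent to $N$ are exactly the networks equivalent to some $N^\tau$. Their number is $4^n\,n!\,s_1!\cdots s_r!$. In particular, they are all equivalent to $N$ if and only if no two distinct hidden neurons of $N$ are twins.*

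The proof is in the appendix. Minimality needs neither (C) nor any constraint on the competing network.

**Corollary 1** *If $N\in N_{m,n}$ is irreducible, every network $N'$ that is I-O equivalent to $N$ has at least $n$ hidden neurons.*

*Proof.* Absorb the constant hidden neurons of $N'$ into $c_0'$. By Lemma 1, $A_{N'}=A_N$. This function is nonzero at $4n$ components, and each hidden neuron of $N'$ supplies at most four. □

## 4. Conclusions

Nitta's uniqueness theorem follows from one fact: the function computed by a network determines its coefficient function $A_N$. A single pole, seen along the longest weight vector, proves this fact. Counting the components then gives the number of hidden neurons, and matching them gives the parameters.

Lemma 1 characterizes I-O equivalence with no condition on nearly rotation-equivalent neurons. That condition enters only when the components are counted and reassembled into complex neurons. Ref. 5 suggested that another method of proof might remove it. Eqn (7) shows that the constraint between the networks cannot be dropped. Moving one term across eqn (7) gives I-O equivalent irreducible networks with one and three hidden neurons, so with no constraint at all even part (i) fails.

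## Appendix

**Proof of Theorem 2:**

Two facts are used repeatedly.

(a) The real part of a complex affine function determines its weight vector, because a complex affine function with zero real part is constant.

(b) If $(\rho\boldsymbol w_j,\rho^{-1}c_j)=(\kappa\boldsymbol w_l,\kappa^{-1}c_l)$ with $\rho,\kappa\in G$, then $j$ and $l$ are twins. By alignment $\boldsymbol w_j=\boldsymbol w_l\ne0$, so $\rho=\kappa$.

Passing from $N$ to $N^\tau$ fixes the components $\pm Re[\varphi_j]$ and permutes the components $\pm Im[\varphi_j]$ among twins, with their coefficients. Elements of $W_{m,n}$ also only permute the components with their coefficients. By Proposition 1 and eqn (3), every network equivalent to some $N^\tau$ is therefore irreducible, lies in $N_{m,n}$, and is I-O equivalent to $N$.

Conversely, let $N'\in N_{m,n'}$ be irreducible and I-O equivalent to $N$. The proof of Theorem 1 gives $n'=n$, $c'_0=c_0$ and eqn (6) without using (C). By (a), $\boldsymbol w_j=\rho_j\boldsymbol w'_{k(j)}$. If $k(j)=k(l)$, then (b) gives $\rho_j=\rho_l$, so $Re[\varphi_j]=Re[\varphi_l]$ and $j=l$. Thus $k$ is a permutation. After replacing $N'$ by an equivalent network,

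$$\boldsymbol w'_j=\boldsymbol w_j,\qquad c'_j=c_j,\qquad Re[b'_j]=Re[b_j]\qquad(1\le j\le n).$$

The component $Im[\varphi'_j]=Re[-i\varphi'_j]$ of $N'$ has coefficient $ic_j$. Since $A_N=A_{N'}$, it equals a component $Re[\rho\varphi_l]$ of $N$ with $\rho^{-1}c_l=ic_j$. By (a) and (b), $l$ is a twin of $j$ and $\rho=-i$. Hence $Im[\varphi'_j]=Im[\varphi_l]$, and in particular $Im[b'_j]=Im[b_l]$. Put $\tau(j)=l$. The components of $N'$ are distinct, so $\tau$ is a permutation, and $N'=N^\tau$.

Finally, suppose that an element of $W_{m,n}$ carries $N^\tau$ to $N^{\tau'}$, sending neuron $l$ to position $j$ with rotation $\rho$. By (b), $\rho=1$. Then $Re[\varphi_l]=Re[\varphi_j]$, so $l=j$. The element is therefore the identity. It follows that $Im[\varphi_{\tau(j)}]=Im[\varphi_{\tau'(j)}]$ for all $j$, and so $\tau=\tau'$. Thus the $s_1!\cdots s_r!$ networks $N^\tau$ lie in distinct orbits, each of size $4^n n!$. □
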